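# When Does Knowledge Distillation Preserve the Supervised Solution?

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized linear models and in rank-1 matrix approximation, a distilled student reaches the same solution as a student trained on the labels. We ask which other teachers and students behave this way. For the logistic, softmax and Poisson losses, we answer the question for a broad class of students, including analytic neural networks on generic inputs, and for every teacher trained to a local minimum of a regularized likelihood. For almost all labels, the two training objectives share a regular stationary point only when they are the same function or the teacher's predictions are the student's own. It follows that well-specified parametric teachers generically improve the asymptotic risk of a misspecified neural student. The matrix example depends on squared error, and there we show that a teacher preserving the solution must commute with the target.

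## 1 INTRODUCTION

In knowledge distillation, a student model is fit to the predictions of a teacher in place of the observed labels (Ba and Caruana, 2014; Hinton et al., 2015). Some accounts of its success hold that the teacher leads the student to a better solution (Menon et al., 2021; Dao et al., 2021). Others hold that it makes a solution easier to reach (Phuong and Lampert, 2019; Safaryan et al., 2023).

Xie, Schmidt and Duchi (2026) separate these effects in two models where distillation speeds up training and leaves the solution exactly unchanged. The models work for different reasons. In their generalized linear model (GLM), the teacher changes the stochastic gradients but not the objective. In their matrix model, the teacher changes the objective and still keeps its minimizer. The second mechanism would be valuable for classifiers, since it reshapes the landscape without introducing bias. Can any teacher do this under cross-entropy, perhaps with an architecture or regularizer designed for the student?

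We show that, apart from self-distillation, no likelihood-trained teacher can. The obstruction comes from the student's ability to rescale its own logits. We prove the following.

- **A classification.** For almost every label vector, a regular supervised stationary point survives distillation if and only if the two objectives coincide or the teacher outputs that student (Theorem 3.1). The same holds for fixed binary labels and almost all sample weights (Theorem 3.2).
- **Neural students.** The classification applies to analytic networks of any depth with a linear last layer and $p$ parameters, on almost every set of at least $2p+2$ inputs (Theorem 3.3).
- **Generalization.** A smooth, well-specified teacher whose dimension is below that of the student's linear span strictly lowers a misspecified student's asymptotic excess risk, for an open dense set of truths (Theorem 3.4).
- **Rank-1 approximation.** The matrix mechanism has no logistic or Poisson analogue (Theorem 4.1). Under squared error, it is available only to teachers that keep the target's eigenvectors (Theorem 4.2).

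## 2 PRELIMINARIES

This section defines the losses, teachers and students that the results cover.

### 2.1 Knowledge Distillation

Fix $n$ inputs with weights $m_i>0$, and identify a model with its vector $\theta\in\mathbb R^N$ of logits on them. The negative log-likelihood is $\ell(\theta;y)=\psi(\theta)-\langle y,\theta\rangle$, where

$$
\psi(\theta)=\sum_{i=1}^n m_i\log\sum_{j=1}^K e^{\theta_{ij}}\quad\text{(softmax)},\qquad
\psi(\theta)=\sum_{i=1}^n m_ie^{\theta_i}\quad\text{(Poisson)}.
$$

For softmax we set $\theta_{iK}=0$, so $N=n(K-1)$. The case $K=2$ is the logistic loss. Choosing another *reference class* $j_0$ at input $i$ means using the coordinates $\theta_{ij}-\theta_{ij_0}$ for $j\ne j_0$.

Write $\mu=\nabla\psi$ and $W=\nabla^2\psi\succ0$. A label vector $y$ lists weighted class probabilities or weighted mean counts, and ranges over the open convex set $\mu(\mathbb R^N)$. Given a student $w\mapsto f(w)\in\mathbb R^N$ and teacher logits $t$, the supervised and distillation objectives are

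$$
L_S(w)=\ell(f(w);y),\qquad L_S'(w)=\ell(f(w);\mu(t)).
$$

We study their common stationary points. These do not change if $L_S'$ is replaced by $\xi L_S'+(1-\xi)L_S$ with $\xi\in(0,1]$.

#### 2.1.1 Related Work

The closest work is Xie et al. (2026), whose Theorems 3.3 and 4.1 prove that the solution is preserved in their two models. The first is an instance of the transitivity of projections onto nested exponential families (Csiszár, 1975; Amari and Nagaoka, 2000). The moment condition behind it is also known as multiaccuracy (Kim et al., 2019). These results give sufficient conditions. We prove the converse.

Dao et al. (2021) and Safaryan et al. (2023) bound and correct the bias that a teacher introduces. Yamamoto and Wainwright (2026) prove a lower bound on inherited error for a kernel ridge teacher with fixed bias. To our knowledge, no earlier result determines when the bias can vanish over all teacher architectures and regularizers.

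The proofs use two classical ideas. The first is that equations satisfied on the graph of a gradient are closed under Poisson brackets. We apply it at density points, as in the study of characteristic sets (Derridj, 1972). The second is that a regression which is invariant under reweighting is correctly specified (Buja et al., 2019). The flows that link these ideas resemble the least favorable paths of van der Laan and Gruber (2016). Under squared error they reduce to parallel transport in a normal bundle, whose holonomy was studied by Olmos (1990).

### 2.2 Teachers

**Definition 2.1.** Let $Y$ be an open convex set of label vectors. A map $t:Y\to\mathbb R^N$ is a *variational teacher* if there is a convex $G:Y\to\mathbb R$ with $t(y)\in\partial G(y)$ for all $y$.

For example, suppose that $t(y)=g(\hat u)$, where $\hat u$ minimizes

$$
\ell(g(u);y)+R(u). \tag{1}
$$

The negative of the minimum value is a supremum of affine functions of $y$, and $t(y)$ is one of its subgradients. The architecture $g$ and the regularizer $R$ are arbitrary. They may depend on the inputs and on the student's architecture.

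Our classification also covers all *local* minimizers of (1), provided $u$ is finite-dimensional, $g$ is continuous and $R$ is lower semicontinuous. Each local minimizer is a global minimizer on a closed ball with rational center and radius, and countably many balls contribute only countably many null sets of labels.

Posterior mean logits are variational, with $G$ the log marginal likelihood. Temperature-scaled teachers and logit averages of variational teachers are variational as well.

### 2.3 Students

The student $f$ is real-analytic on a connected open subset of $\mathbb R^p$. Let $d$ be the largest rank of its Jacobian. A parameter $w$ is *regular* if $Df(w)$ has rank $d$ and $f(w)\neq0$. A family of vectors is *connected* if it cannot be split into two nonempty groups whose spans meet only in $0$.

**Assumption 2.2 (Scaling).** For every $w$, we have $f(w)\in\operatorname{range}Df(w)$.

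**Assumption 2.3 (Nondegeneracy).**

1. No nonzero integer vector is orthogonal to $f(w)$ for all $w$.
2. For some regular $w$ and some choice of reference classes, the rows of $Df(w)$ are connected.

Assumption 2.2 holds whenever the last layer is linear. Assumption 2.3 excludes duplicated inputs, which can be merged into the weights. It also excludes students made of unrelated models for different parts of the data.

#### 2.3.1 Notation

We write $J=Df$ for the student's Jacobian and $V\subseteq\mathbb R^N$ for the linear span of all its logit vectors. The teacher's residual is $\eta=y-\mu(t)$. Since $L_S'(w)-L_S(w)=\langle\eta,f(w)\rangle$, the two objectives are the same function exactly when $\eta\perp V$. "Almost every" refers to Lebesgue measure.

## 3 NONLINEAR LIKELIHOOD MODELS

Throughout this section the loss is logistic, softmax or Poisson. Appendices A and B contain the proofs.

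### 3.1 Soft Label Setting

**Theorem 3.1 (Classification).** Suppose Assumptions 2.2 and 2.3 hold, and let $t$ be a variational teacher. For almost every $y\in Y$, a regular stationary point $w$ of $L_S$ is stationary for $L_S'$ if and only if at least one of the following holds:

1. $y-\mu(t(y))\perp V$, so that $L_S'=L_S$.
2. $t(y)=f(w)$.

The first alternative is the GLM mechanism of Xie et al. (2026), and the second is self-distillation. The theorem does not require the teacher to be smooth, to contain the student, or to be close to it.

The idea of the proof is as follows. A teacher that preserves stationarity satisfies $d$ equations. Since its Jacobian is symmetric, it also satisfies their Poisson brackets. The brackets let us change the student's temperature while holding the teacher's residual fixed. A change of temperature reweights the inputs at rationally independent exponential rates, which tests as much as an arbitrary reweighting would. Only the two alternatives survive every reweighting.

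Some restriction on the teacher is necessary. If $s(y)$ is the student's best fit, the labels $\tfrac12(y+\mu(s(y)))$ keep that fit stationary. Under squared error, where $\mu$ is the identity, this rule is even variational, so the theorem fails for that loss. Connectedness is also needed: given two unrelated students on disjoint inputs, a teacher could copy the first and interpolate the labels of the second.

The classification is stable, uniformly over teachers.

**Corollary 3.1.1.** Under the same assumptions, fix a bounded $Y$, a compact set $\mathcal K$ of regular parameters, and $b,\varepsilon>0$. There is $\delta>0$ such that the following holds for every variational teacher with $\|t\|\le b$, outside a set of labels of measure at most $\varepsilon$. If $w\in\mathcal K$ and both $\|\nabla L_S(w)\|$ and $\|\nabla L_S'(w)\|$ are at most $\delta$, then

$$
\|\operatorname{proj}_V\eta\|<\varepsilon\qquad\text{or}\qquad\|t(y)-f(w)\|<\varepsilon .
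$$

### 3.2 Hard Label Setting

Theorem 3.1 is silent on labels in $\{0,1\}$, which form a null set. For binary classification, we can fix the labels and perturb the sample weights instead.

**Theorem 3.2 (Binary labels).** Take the logistic loss, suppose Assumptions 2.2 and 2.3 hold, and fix a label in $\{0,1\}$ for each input. Fix a continuous $g$ and a lower semicontinuous $R$. For almost every weight vector $m\in(0,\infty)^n$, the conclusion of Theorem 3.1 holds for the logits $t$ of every local minimizer of (1).

### 3.3 Neural Networks

Let $\phi(w,x)$ be analytic on $\mathbb R^p\times\mathcal X$, where $\mathcal X$ is a connected open set of inputs. It has $K-1$ outputs for softmax and one output for Poisson. The student is $f(w)=(\phi(w,x_i))_{i\le n}$.

**Theorem 3.3 (Generic inputs).** Suppose $\phi$ is linear in one block of its parameters. Suppose also that, for some $w$, its outputs and the constant function are linearly independent on $\mathcal X$. If $n\ge2p+2$, then Assumptions 2.2 and 2.3 hold for almost every $(x_1,\dots,x_n)$.

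Suppose further that $\phi=A\,h(w',x)$ with $A$ a free matrix, and that the functions $h_j(w',\cdot)$, over all $j$ and $w'$, span an infinite-dimensional space. Then $V=\mathbb R^N$ for almost every choice of inputs.

The last condition holds for multilayer perceptrons with a nonpolynomial analytic activation, such as tanh, softplus or GELU. For these students, the first alternative of Theorem 3.1 says that $\mu(t)=y$. A teacher that preserves a regular stationary point must therefore return either the labels or that student.

### 3.4 Generalization

We next ask whether moving the solution helps. Take integer weights, so that $\psi$ is the log-partition function of the label vector. Let $y$ be the average of $k$ independent label vectors with true logits $\theta^*$. The student's risk on fresh labels is $\ell(f(w);\mu(\theta^*))$. The teacher is the maximum likelihood fit over a closed set $T$. We use local student coordinates in which $J$ has full column rank.

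**Assumption 3.4.1 (Well-specified teacher, misspecified student).** The set $O$ is relatively open in $T$ and is a $C^2$ submanifold with $\dim O<\dim V$. For each $\theta^*\in O$, the risk has a regular local minimizer $\gamma^*$ that depends continuously on $\theta^*$, has Hessian $H\succ0$, and satisfies $f(\gamma^*)\ne\theta^*$.

**Theorem 3.4 (Strict gain).** Suppose Assumptions 2.2, 2.3 and 3.4.1 hold. Put $J=J(\gamma^*)$ and $W=W(\theta^*)$, and let $P$ be the $W$-orthogonal projection onto the tangent space of $O$ at $\theta^*$. Define

$$
C=J^TWJ,\qquad C'=(PJ)^TW(PJ).
$$

Let $\hat\alpha$ and $\hat\beta$ be the stationary points of $L_S$ and $L_S'$ near $\gamma^*$. As $k\to\infty$,

$$
\sqrt k(\hat\alpha-\gamma^*)\xrightarrow{d}\mathcal N(0,H^{-1}CH^{-1}),\qquad
\sqrt k(\hat\beta-\gamma^*)\xrightarrow{d}\mathcal N(0,H^{-1}C'H^{-1}).
$$

Moreover $C\succeq C'$, and $C\neq C'$ for all $\theta^*$ in an open dense subset of $O$.

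The limiting distributions of $k$ times the excess risk have means $\tfrac12\operatorname{tr}(H^{-1}C)$ and $\tfrac12\operatorname{tr}(H^{-1}C')$. The weak inequality between them is the classical efficiency of maximum likelihood. The new statement is that no such teacher attains equality on an open set. In the GLM of Xie et al. (2026) the teacher contains $V$, so the dimension condition fails and the two estimators agree.

## 4 LOW RANK APPROXIMATION

We now take the student $f(x)=xx^T$ in the space of symmetric $p\times p$ matrices, with $p\geq2$. Appendix C contains the proofs. Applying a GLM loss to each entry combines the two models of Xie et al. (2026), and gives a form of exponential family PCA (Collins et al., 2001).

**Theorem 4.1 (Likelihood loss).** Take the entrywise logistic or Poisson loss and a variational teacher. For almost every target $y$, if $x\ne0$ is stationary for both objectives, then $t(y)=xx^T$ or $\mu(t(y))=y$. If the teacher's logits always have rank less than $p$, then for almost every $y$ only the first case can occur.

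Thus a low-rank teacher moves every nonzero stationary point unless its own fit has rank one. Squared error permits more, and the same bracket argument determines how much.

**Theorem 4.2 (Squared error).** Take the loss $\tfrac12\|\Theta-M\|_F^2$ and a variational teacher. For almost every symmetric $M$, a stationary point $x\neq0$ of $L_S$ is stationary for $L_S'$ if and only if

$$
t(M)\,M=M\,t(M)\qquad\text{and}\qquad x^Tt(M)\,x=x^TMx .
$$

A variational teacher that keeps one positive eigenpair of the target must therefore keep all of its eigenvectors. Its only freedom is to change the other eigenvalues, as spectral truncation does.

## 5 CONCLUSION

We determined when distillation from a variational teacher preserves a supervised solution. Under the three likelihood losses, it does so only through the GLM mechanism or through self-distillation. For neural students, a well-specified parametric teacher generically changes the estimator and lowers its asymptotic risk.

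The analysis has several limits. It concerns regular stationary points of unregularized analytic students, and it gives no rate for $\delta$ in Corollary 3.1.1. It does not cover early-stopped teachers, which need not be variational. One-hot labels with three or more classes remain open, as does the question of which other exponential families behave like these three.

# Appendix

## A Proofs for Section 3.1

### A.1 Brackets and flows

In this subsection $\psi$ may be any analytic function with $W\succ0$. For functions of $(y,t)$, define

$$
\{g,h\}=\langle\nabla_tg,\nabla_yh\rangle-\langle\nabla_yg,\nabla_th\rangle .
$$

This is the derivative of $g$ along the *flow of $h$*, which is given by $\dot t=\nabla_yh$ and $\dot y=-\nabla_th$.

We use Alexandrov's theorem in the following form (Rockafellar and Wets, 1998, Chapter 13). If $G$ is convex and finite on an open convex set, then at almost every $y$ it is differentiable and there is a symmetric matrix $Q$ with

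$$
\sup_{t'\in\partial G(y')}\|t'-\nabla G(y)-Q(y'-y)\|=o(\|y'-y\|).
$$

**Lemma A.1.** Let $t$ be a variational teacher and $E$ a measurable set of labels. If two $C^1$ functions $g,h$ vanish at $(y,t(y))$ for almost every $y\in E$, then so does $\{g,h\}$.

*Proof.* Almost every point of $E$ is both an Alexandrov point and a density point of the set where the two functions vanish. At such a point, the derivatives of $g(y,t(y))$ and $h(y,t(y))$ exist and must be zero. Hence $\nabla_yg=-Q\nabla_tg$ and $\nabla_yh=-Q\nabla_th$. The symmetry of $Q$ gives $\{g,h\}=0$. ∎

Let $f$ be an analytic immersion on an open subset of $\mathbb R^d$. A *branch* is an analytic map $y\mapsto w(y)$, on an open set $Y'\subseteq Y$, such that $w(y)$ is a stationary point of $L_S$ with invertible Hessian $H$. Differentiating $J^T(\mu(f(w))-y)=0$ gives $Dw=H^{-1}J^T$. For $(y,t)\in Y'\times\mathbb R^N$, define

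$$
\eta=y-\mu(t),\qquad J=J(w(y)),\qquad F=J^TW(t)J,\qquad B=\sum_{k}\eta_k\nabla^2f_k(w(y)).
$$

**Lemma A.2.** There are countably many branches, each with a set $Z\subseteq Y'\times\mathbb R^N$ and analytic vector fields $X_v$ that are linear in $v\in\mathbb R^d$, such that:

1. For almost every $y$, each common stationary point of $L_S$ and $L_S'$ equals $w(y)$ for a branch with $(y,t(y))\in Z$.
2. We have $J^T\eta=0$ on $Z$, and the local flow of each $X_v$ preserves $Z$.
3. On $Z$, the flow of $X_v$ has $\dot w=v$, and $BF^{-1}H=HF^{-1}B$.
4. At points of $Z$ where $Bv=0$, the flow has $\dot\eta=0$ and $\dot t\in J(\ker B)$.

*Proof.* Since $J$ has rank $d$, the pairs $(w,y)$ with $J^T(\mu(f(w))-y)=0$ form an analytic manifold of dimension $N$. Its projection to $y$ is singular exactly where $H$ is singular. By Sard's theorem, almost every $y$ has only nondegenerate stationary points. By the implicit function theorem, countably many branches cover these points.

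Fix a branch. For $v\in\mathbb R^d$, put

$$
a=F^{-1}Hv,\qquad h_v(y,t)=\langle\eta,Ja\rangle,
$$

and let $X_v$ generate the flow of $h_v$. The functions $h_v$ all vanish exactly when $J^T\eta=0$, that is, when $w(y)$ is also stationary for $L_S'$.

Let $Z$ be the common zero set of the $h_v$ and all their iterated brackets. By linearity in $v$, countably many of these functions define $Z$. Repeated use of Lemma A.1 gives claim 1.

Along a trajectory of $X_v$, each iterated bracket is analytic in time, and its time derivatives are again iterated brackets. If the trajectory starts in $Z$, all of them vanish initially and hence identically. This proves claim 2.

On $Z$, derivatives of $a$ do not contribute to $\nabla h_v$, because $J^T\eta=0$. Therefore

$$
\dot y=W(t)Ja,\qquad\dot t=Ja+JH^{-1}Ba .
$$

It follows that

$$
\dot w=H^{-1}Fa=v,\qquad\dot\eta=-W(t)JH^{-1}Ba. \tag{2}
$$

Differentiating $J^T\eta=0$ along the flow gives $Bv=FH^{-1}Ba$. Equivalently, $BF^{-1}Hv=HF^{-1}Bv$, which proves claim 3. If $Bv=0$, the same identity gives $Ba=0$. Then $\dot\eta=0$ and $\dot t=Ja\in J(\ker B)$, which is claim 4. ∎

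### A.2 Changing the temperature

We return to the softmax and Poisson losses. Fix $J\in\mathbb R^{N\times d}$ of rank $d$, with rows $J_k\in\mathbb R^d$, and fix $\nu_0\in\mathbb R^N$. Let $\kappa(\theta)\in\mathbb R^d$ solve

$$
J^T[\mu(\theta+\nu)-\mu(\theta)]=0,\qquad\text{where }\nu=\nu_0+J\kappa. \tag{3}
$$

This is the stationarity equation of $\kappa\mapsto\ell(\theta+\nu_0+J\kappa;\mu(\theta))$, which is coercive and has positive definite Hessian. So $\kappa$ is uniquely defined and analytic on $\mathbb R^N$.

**Lemma A.3.** Suppose the rows of $J$ are connected for some choice of reference classes, and the coordinates of $s$ are linearly independent over $\mathbb Q$. If $c\neq0$ and $c^T\kappa(\tau s)$ is constant for $\tau$ in an interval, then $\nu_0\in\operatorname{range}J$.

*Proof.* A change of reference classes is an invertible integer change of coordinates, and it preserves the form of $\psi$ up to a linear term. It therefore preserves both (3) and rational independence. In any such coordinates, put $\omega_k=e^{\theta_k}$ and let $m_k$ be the weight of the input to which coordinate $k$ belongs. Then (3) reads

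$$
\sum_k\omega_k\,\rho_k(\nu,\omega)\,J_k=0,\qquad\rho_k(\nu,0)=m_k(e^{\nu_k}-1), \tag{4}
$$

where each $\rho_k$ is analytic near $\mathbb R^N\times\{0\}$.

**Step 1: $c^T\kappa$ is constant on $\mathbb R^N$.** By analyticity, $c^T\kappa(\tau s)$ is constant for all $\tau$. We may assume that every coordinate of $s$ is negative. For softmax, take the class with the largest logit as the reference at each input. For Poisson, $\kappa$ is unchanged when a multiple of $\mathbf 1$ is added to $\theta$, so we may replace $s$ by $s-\lambda\mathbf 1$ with $\lambda$ large and outside the rational span of the $s_k$.

Order the coordinates so that $0>s_1>\dots>s_N$. Put $z_1=\omega_1$ and $z_k=\omega_k/\omega_{k-1}$ for $k>1$. Let $I$ be the set of indices whose row is not in the span of the earlier rows. These rows form a basis, and for $k\notin I$ we can write $J_k=\sum_{i\in I,\,i<k}a_{ki}J_i$. Thus (4) is equivalent to

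$$
\rho_i+\sum_{k\notin I,\;k>i}a_{ki}\frac{\omega_k}{\omega_i}\rho_k=0\qquad(i\in I). \tag{5}
$$

Each $\omega_k$, and each ratio in (5), is a nonconstant monomial in $z$. At $z=0$, the system becomes $e^{\nu_i}=1$ for $i\in I$, which has a nondegenerate solution $\kappa$. By the implicit function theorem and uniqueness in (3), $c^T\kappa$ equals a convergent power series $\sum_\alpha g_\alpha z^\alpha$ for small positive $z$.

On the ray $\theta=\tau s$, we have $z_k=e^{-\tau\delta_k}$, where $\delta_1=-s_1$ and $\delta_k=s_{k-1}-s_k$. These rates are positive and rationally independent. Hence the exponents in $\sum_\alpha g_\alpha e^{-\tau\langle\alpha,\delta\rangle}$ are distinct, and only finitely many lie below any bound.

If some $g_\alpha$ with $\alpha\neq0$ were nonzero, the one with the smallest exponent would dominate the other nonconstant terms as $\tau\to\infty$. The sum could not then be constant. So $c^T\kappa$ is constant on an open set, and by analyticity on all of $\mathbb R^N$.

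**Step 2: passing to a weighted regression.** Now use reference classes for which the rows are connected. For $\omega\in(0,\infty)^N$, let $\bar\kappa(\omega)$ minimize $\sum_k\omega_km_k(e^{\nu_k}-\nu_k)$, where $\nu=\nu_0+J\bar\kappa$. It is the unique solution of

$$
\sum_k\omega_km_k(e^{\nu_k}-1)J_k=0, \tag{6}
$$

and it is nondegenerate and analytic in $\omega$. Replace $\omega$ by $\lambda\omega$ in (4) and divide by $\lambda$. At $\lambda=0$ we obtain (6). The implicit function theorem gives $\kappa(\log(\lambda\omega))\to\bar\kappa(\omega)$ as $\lambda\downarrow0$. Hence $c^T\bar\kappa$ is constant.

**Step 3: using connectedness.** Put $A=\sum_k\omega_km_ke^{\nu_k}J_kJ_k^T\succ0$. Differentiating (6) gives

$$
\frac{\partial\bar\kappa}{\partial\omega_k}=-m_k(e^{\nu_k}-1)A^{-1}J_k .
$$

Let $D$ be the set of indices $j$ for which $\nu_j$ vanishes identically in $\omega$. Take $k\notin D$. Differentiate the constant functions $c^T\bar\kappa$ and $\nu_j$, for $j\in D$, with respect to $\omega_k$. The analytic factor $e^{\nu_k}-1$ is not identically zero, so

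$$
c^TA^{-1}J_k\equiv0,\qquad J_j^TA^{-1}J_k\equiv0\quad(j\in D).
$$

By the second identity, the spans of the rows inside and outside $D$ meet only in $0$. Connectedness forces $D$ to be empty or to contain every index. If $D$ were empty, the first identity would give $c=0$. Therefore $\nu=0$, and $\nu_0\in\operatorname{range}J$. ∎

### A.3 Proof of Theorem 3.1

Either alternative clearly makes $w$ stationary for $L_S'$. We prove the converse.

**Local coordinates.** Near a regular parameter, the constant rank theorem writes $f$ as a submersion followed by an analytic embedding of an open subset of $\mathbb R^d$. The submersion affects neither stationarity nor connectedness. Countably many such neighborhoods cover the regular parameters, so we may replace $f$ by one embedding. By analyticity, the image of any nonempty open set still spans $V$.

By Assumption 2.2, the vector field $s\mapsto s$ is tangent to the image, and it does not vanish there. Straightening it gives local analytic coordinates with

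$$
\partial_1f=f,\qquad\text{so that}\qquad f(w+ue_1)=e^uf(w). \tag{7}
$$

Call $w$ *good* if $f(w)$ has rationally independent coordinates and the rows of $J(w)$ are connected for some choice of reference classes. Good points are dense. Indeed, Assumption 2.3 makes each integer relation fail outside a null set of the original parameters. Connectedness says that, for every split of the rows, the two ranks sum to more than $d$. It holds at one regular point, and each of these ranks is maximal outside a null set.

Fix a branch from Lemma A.2. It suffices to show that $\eta\perp V$ at every $(y,t)\in Z$ with $t\neq f(w(y))$.

**If $w(y)$ is good, then $B=0$.** Write $s=f(w(y))$, and let $J$ and $B$ denote the values at $(y,t)$. By (7), $Be_1=J^T\eta=0$, and the same holds at every point of $Z$.

Follow the flow of $X_{e_1}$ for a short time $u$. By Lemma A.2, $\eta$ stays constant. By (7), the student's logits, its Jacobian and the matrix $B$ are all multiplied by $\tau=e^u$. Hence the teacher coordinate $t_u$ stays in $t+J(\ker B)$. Since the trajectory remains in $Z$,

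$$
J^T[\mu(t_u)-\mu(\tau s)]=0 .
$$

Comparing with (3) for $\nu_0=t-s$, we find $t_u=\tau s+\nu_0+J\kappa(\tau s)$. Because $s=Je_1$ and $e_1\in\ker B$, it follows that $\kappa(\tau s)\in\ker B$ for $\tau$ near $1$.

Suppose $B\neq0$, and choose a nonzero $c\perp\ker B$. Lemma A.3 gives $t-s\in\operatorname{range}J$. Then $\langle t-s,\mu(t)-\mu(s)\rangle=0$, and strict convexity of $\psi$ forces $t=s$. This is a contradiction, so $B=0$.

**The residual is orthogonal to $V$.** Start from any $(y_0,t_0)\in Z$ with $t_0\neq f(w_0)$, where $w_0=w(y_0)$, and let $\eta_0$ be its residual. For $v$ in a small ball, the time-one flow of $X_v$ reaches a point of $Z$ with $w=w_0+v$ and $t\ne f(w)$. This point depends continuously on $v$. It has $B=0$ whenever $w_0+v$ is good, and hence for every $v$ in the ball.

The time-$u$ point for $v$ is the time-one point for $uv$, so $B=0$ along each whole trajectory. By Lemma A.2, $\eta=\eta_0$ throughout. Thus $J(w_0+v)^T\eta_0=0$ for all small $v$. By (7), $\eta_0\perp f(w)$ on an open set, so $\eta_0\perp V$. ∎

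### A.4 Proof of Corollary 3.1.1

Suppose the claim fails. Then there are teachers $t_k\in\partial G_k$ that violate it with $\delta=1/k$ on sets $E_k$ of measure greater than $\varepsilon$. The $G_k$ are $b$-Lipschitz. After adding constants and passing to a subsequence, they converge pointwise to a convex function $G$. Every limit point of $t_k(y)$ is a subgradient of $G$, so $t_k\to\nabla G$ almost everywhere.

Since $Y$ is bounded, the labels that lie in infinitely many $E_k$ have measure at least $\varepsilon$. For almost every such label, take a limit point in $\mathcal K$ of the violating parameters. It is stationary for both objectives with teacher $\nabla G$, and it satisfies neither alternative of Theorem 3.1. This is a contradiction. ∎

## B Proofs for Sections 3.2–3.4

### B.1 Proof of Theorem 3.2

Let $\sigma$ be the sigmoid, and read products of vectors entrywise. Changing the sign of the logit at each input labeled $1$ preserves the assumptions, so we may take all labels to be $0$.

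Put $q=\log(1+e^t)$. The teacher's loss is $\langle m,q\rangle$, so $-q$ is a subgradient of a convex function of $m$. Local minimizers are handled as in Section 2.2. Lemma A.1 therefore applies in the variables $(m,q)$.

Up to sign, the residual is now $\eta=m\sigma(t)=m(1-e^{-q})$, which has positive entries. A common stationary point satisfies

$$
J^T(m\sigma(f))=0,\qquad J^T\eta=0. \tag{8}
$$

**The flows.** The first equation in (8) has derivative of rank $d$ in $m$, so Sard's theorem gives branches as before. They satisfy $Dw=-H^{-1}J^T\operatorname{diag}\sigma(f)$. Define

$$
\widetilde W=\operatorname{diag}\big(m\,\sigma(f)\,\sigma(-t)\big),\qquad F=J^T\widetilde WJ,
$$

and again set $a=F^{-1}Hv$ and $h_v=\langle\eta,Ja\rangle$. On the common zero set of the iterated brackets, the flow of $h_v$ is

$$
\dot m=-m\,\sigma(-t)\,Ja,\qquad\dot q=\sigma(t)\,\dot t=\sigma(t)\,Ja-\sigma(f)\,JH^{-1}Ba .
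$$

This gives $\dot w=v$ and $\dot\eta=-\widetilde WJH^{-1}Ba$, which is (2) with $\widetilde W$ in place of $W(t)$. Also $\dot t=Ja$ when $Ba=0$. All four claims of Lemma A.2 follow.

**The temperature lemma.** Along the flow of $X_{e_1}$, the residual $\eta$ is constant. Substitute $m=\eta/\sigma(t)$ in (8) and subtract the two equations. With student logits $\theta$ and $\nu=t-\theta$, we obtain

$$
\sum_k\eta_k\,\omega_k\,(e^{-\nu_k}-1)J_k=0,\qquad\omega_k=\sigma(-\theta_k). \tag{9}
$$

We show that Lemma A.3 holds with (9) in place of (3). Order the coordinates so that $s_1,\dots,s_r<0<s_{r+1}<\dots<s_N$. Put

$$
z_k=e^{\theta_k}\ \ (k\le r),\qquad z_{r+1}=e^{-\theta_{r+1}},\qquad z_k=e^{\theta_{k-1}-\theta_k}\ \ (k>r+1).
$$

On the ray $\theta=\tau s$, these variables decay at rationally independent exponential rates.

Form the system (5) with $\rho_k=\eta_k(e^{-\nu_k}-1)$. For $i<k$, the ratio $\omega_k/\omega_i$ is analytic in $z$. At $z=0$ it equals $1$ if $k\le r$, and $0$ otherwise. So at $z=0$ the system is equivalent to

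$$
\sum_{k\in I\cup\{1,\dots,r\}}\rho_kJ_k=0 .
$$

This is the stationarity equation of the sum of $\eta_k(e^{-\nu_k}+\nu_k)$ over the same indices. That sum is coercive in $\kappa$ with positive definite Hessian, so the system has a nondegenerate solution. The rest of Step 1 applies unchanged and shows that $c^T\kappa$ is constant.

Equation (9) is (6) with $\eta$ in place of $m$ and $-\nu$ in place of $\nu$, and its weights $\omega$ fill an open set. Step 3 therefore gives $\nu_0\in\operatorname{range}J$.

Finally, if $\nu\in\operatorname{range}J$, then (9) implies $\sum_k\eta_k\omega_k(e^{-\nu_k}-1)\nu_k=0$, which forces $\nu=0$. This replaces the use of strict convexity in Section A.3, and the rest of that proof is unchanged. ∎

### B.2 Proof of Theorem 3.3

Scaling the linear block scales $f$, which gives Assumption 2.2. We use one elementary fact: if an analytic map on $\mathcal X$ spans a space of dimension $r$, then its values at almost every $r$-tuple of points form a basis. This holds because the corresponding determinant is a nonzero analytic function.

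Choose $w$ such that the outputs and the constant function are linearly independent, and such that the span $U$ of all gradients $\nabla_w\phi_j(w,x)$ has the largest possible dimension. Each condition holds for almost every $w$.

Any nontrivial integer combination of the values $\phi_j(w,x_i)$ is a nonconstant analytic function of the inputs. So $f(w)$ has rationally independent coordinates for almost all inputs. This gives the first part of Assumption 2.3.

For connectedness, put $\phi_K=0$, and treat the Poisson case as $K=2$. For $j\neq j'$, let $U_{jj'}$ be the span over $x$ of $\nabla_w(\phi_j-\phi_{j'})$. It is nonzero, because $\phi_j-\phi_{j'}$ is not identically zero and is linear in a block of parameters.

Use reference class $K$ on $p+1$ inputs and reference class $1$ on the rest. Each type $\{j,K\}$ or $\{j,1\}$ then supplies more than $\dim U_{jj'}$ rows. For almost all inputs, any $\dim U_{jj'}$ of these rows form a basis of $U_{jj'}$. In particular the rows span $U$, so $w$ is regular.

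Suppose the rows are split into two groups whose spans meet only in $0$. If the rows of one type were divided, the ranks of the two parts would sum to more than $\dim U_{jj'}$, which is impossible. So each type lies in one group.

For $1<j<K$, each of $U_{j1}$, $U_{jK}$ and $U_{1K}$ is contained in the sum of the other two. Two of these three types lie in the same group, and hence so does the third. Every type therefore lies in the group of $\{1,K\}$, and the other group is empty. The rows are connected.

For the last claim, choose $n$ linearly independent functions $h_j(w',\cdot)$. Their values on almost every $n$-tuple of inputs span $\mathbb R^n$. Since $A$ is free, each can be placed in any one output, so $V=\mathbb R^N$. ∎

### B.3 Proof of Theorem 3.4

The function $\ell(\cdot\,;\mu(\theta^*))$ is strictly convex and is minimized at $\theta^*\in T$. For $y$ near $\mu(\theta^*)$, all teacher fits therefore lie near $\theta^*$, inside $O$. By the implicit function theorem, the fit $t(y)$ is unique and $C^1$, with derivative $PW^{-1}$ at $\mu(\theta^*)$. So $y\mapsto\mu(t(y))$ has derivative $WPW^{-1}=P^T$.

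The student's stationary point has derivative $H^{-1}J^T$ with respect to its labels. Since $\sqrt k(y-\mu(\theta^*))$ converges to $\mathcal N(0,W)$, the delta method gives both limits. Also,

$$
C-C'=\big((I-P)J\big)^TW\big((I-P)J\big)\succeq0 .
$$

The set where $C\ne C'$ is open by continuity. Suppose that $C=C'$ on a nonempty open subset $O'$ of $O$. At each point of $O'$, the range of $J(\gamma^*)$ is then tangent to $O$.

Fix $\theta^*\in O'$ and take $y$ near $\mu(\theta^*)$, so that $t(y)\in O'$. The residual $y-\mu(t(y))$ is orthogonal to the tangent space of $O$ at $t(y)$. Hence the risk minimizer $\gamma^*$ belonging to $t(y)$ is stationary for both objectives, and its logits differ from $t(y)$.

By Theorem 3.1, $y-\mu(t(y))\perp V$ for almost every such $y$, and by continuity for all of them. Differentiating at $\mu(\theta^*)$ gives $\operatorname{range}(I-P^T)\perp V$, so $V\subseteq\operatorname{range}P$. This contradicts $\dim O<\dim V$. ∎

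## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Use the entries with $i\le j$ as coordinates, with weight $1$ on the diagonal and $2$ elsewhere. Every $x\neq0$ is regular, and $Df(x)x=2f(x)$ gives Assumption 2.2. The matrices $xx^T$ span all symmetric matrices. Hence $V=\mathbb R^N$, and the first part of Assumption 2.3 holds.

At $x=\mathbf 1$, the rows of the Jacobian are $2e_i$ and $e_i+e_j$. Any two of $2e_i$, $2e_j$ and $e_i+e_j$ span the third. In a split whose spans meet only in $0$, each such triple must therefore lie in one group. These triples link all the rows, so the rows are connected.

Theorem 3.1 gives the first claim. The second follows because the singular matrices, and their image under $\mu$, form null sets. ∎

### C.2 Proof of Theorem 4.2

Here $\mu$ is the identity and $\eta=M-t(M)$. A point $x\ne0$ is stationary for both objectives exactly when

$$
Mx=\|x\|^2x\qquad\text{and}\qquad\eta x=0 .
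$$

Suppose these hold. Lemma A.2 applies to the immersion $x\mapsto xx^T$ on $x\neq0$, with

$$
F=2(\|x\|^2I+xx^T),\qquad H=F+2(xx^T-M),\qquad B=2\eta .
$$

Since $\eta x=0$, both $BF^{-1}$ and $F^{-1}B$ equal $\eta/\|x\|^2$. For almost every $M$, claim 3 of that lemma gives $\eta H=H\eta$, and hence $\eta M=M\eta$. Thus $t(M)$ commutes with $M$. The equality $x^Tt(M)x=x^TMx$ follows from $\eta x=0$.

Conversely, almost every $M$ has simple spectrum. If $t(M)$ commutes with such an $M$, then the eigenvector $x$ of $M$ is also an eigenvector of $\eta$. The condition $x^T\eta x=0$ then gives $\eta x=0$. ∎
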